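\documentclass[12pt]{article}

\usepackage{fullpage}
\usepackage{enumerate}
\usepackage{amsthm,amssymb,amsmath}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\eps}{\varepsilon}
\newcommand{\mM}{\mathcal M}
\newcommand{\Ex}{\mathbb E}
\DeclareMathOperator{\tr}{tr}
\newcommand{\bra}[1]{{\langle {#1}|}}
\newcommand{\ket}[1]{{|{#1}\rangle}}

\title{Quantum Min-Entropy Sampling with Arbitrary Samplers \\ and Uncertainty Relations with Optimal Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Vadhan's sampling lemma says that the bits selected by any \emph{averaging sampler} have nearly the same smooth min-entropy rate as the string they come from. Against quantum side information this was known for samples made of long blocks (K\"onig and Renner) and for uniformly chosen subsets of bits (Wullschleger, who asked about other sampling strategies).

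We prove it for every averaging sampler with $k$ distinct samples and for every alphabet. For any constant loss in the rate, the adversary's success probability exceeds the failure probability of the sampler by at most $2^{-\Omega(k)}$. Up to these losses, the best attack on any sampling strategy is to store a fixed set of positions. The result also holds when the sampled systems are qubits, where preservation of the rate was not known even for uniform subsets.

The proof uses weak measurements to assign to each state a classical random profile of von Neumann entropies. The same profile gives a single-letter formula for the smooth min-entropy rate produced by randomly chosen local channels. In particular, measuring $n$ qubits $A$ in random BB84 bases yields $\frac12(n+H_{\min}(A\mid Q))-o(n)$ bits of smooth min-entropy against $Q$, which is optimal.
\end{abstract}

\section{Introduction}

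Suppose that a string $X\in\{0,1\}^n$ is partly unknown to an adversary, and that the honest players can afford to read only $k\ll n$ of its bits. They want the sample to be as unpredictable, per bit, as the whole string, and they want to spend little randomness on choosing it. For classical adversaries this problem was solved by Vadhan in \cite{Vad04}, sharpening a lemma of Nisan and Zuckerman \cite{NZ96}. A random subset $S\subseteq[n]$ of size $k$ is a \emph{$(\mu,\theta,\gamma)$-averaging sampler} if every function $f:[n]\to[0,1]$ with average at least $\mu$ satisfies
\[ \Pr\Big[\frac1k\sum_{j\in S}f(j)<\mu-\theta\Big]\leq\gamma\;.\]
Vadhan proved that every such sampler nearly preserves the smooth min-entropy rate. For constant $\theta$, there are samplers that need only $O(\log (n/\gamma))$ random bits.

K\"onig and Renner considered in \cite{KR11} an adversary who holds a quantum system $Q$. Their theorem allows any averaging sampler, but the sampler has to select blocks, and the total number of blocks has to be smaller than the number of sampled bits. This excludes single bits, and samples shorter than $\sqrt n$ can be reached only by recursion. The recent extractors of Cheng and Wu \cite{CW26}, for example, work with samples longer than $\sqrt n$ for this reason. Wullschleger showed in \cite{Wul10}, by permuting the string at random, that the same bounds hold for a \emph{uniformly} chosen subset of bits (the idea is also sketched in a footnote of \cite{KR11}). For uniform subsets he also bounded the non-smooth min-entropy, and thereby extended the lower bounds for random access codes of Ben-Aroya, Regev and de~Wolf \cite{BRW08} to all storage rates below $1$. He left open what happens for other sampling strategies.

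Dupuis, Fawzi and Wehner studied in \cite{DFW15} the more general question of how the min-entropy of $n$ \emph{qubits} changes under simple operations. They obtained bounds for sampling a uniform subset of the qubits, which they call \emph{entanglement sampling}, and uncertainty relations for measuring the qubits in random bases. Their method bounds the collision entropy, and it does not give the optimal rates for the smooth min-entropy.

\subsection{Contribution}

We determine the optimal rates in all of these problems. For $\delta\in(0,1]$ we write
\[ \kappa(\delta,k):=9\exp\Big(-\frac{c\,\delta^3k}{\log^2(2/\delta)}\Big)\;,\]
where $c>0$ is an absolute constant.

First, Theorem~\ref{thm:sampling} in Section~\ref{sec:sampling} treats an \emph{arbitrary} distribution on subsets of size $k$. Up to a loss of $\delta$ in the rates and an additive $\kappa(\delta,k)$ in the success probability, no quantum adversary does better than one who stores a fixed set of positions and knows nothing about the others. This answers the question of \cite{Wul10} and gives the quantum version of Vadhan's lemma.

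\begin{corollary}\label{cor:main}
Let $\delta\in(0,1]$, let $S\subseteq[n]$ be a $(\mu,\theta,\gamma)$-averaging sampler of size $k$, chosen independently of the states below, and let $\eps:=\sqrt{2\gamma+2\kappa(\delta,k)}$.
\begin{enumerate}[(i)]
\item If $\rho_{XQ}$ is a cq-state with $X\in\{0,1\}^n$ and $H_{\min}(X\mid Q)\geq(\mu+\delta)n$, then
\[ H^\eps_{\min}(X_S\mid SQ)\geq(\mu-\theta-\delta)k\;.\]
\item If $A$ consists of $n$ qubits and $H_{\min}(A\mid Q)\geq(2\mu-1+\delta)n$, then
\[ H^\eps_{\min}(A_S\mid SQ)\geq(2\mu-1-2\theta-\delta)k\;.\]
\end{enumerate}
\end{corollary}

The rate is written as $2\mu-1$ in (ii) because the conditional entropy of a qubit ranges over $[-1,1]$. To our knowledge, part (ii) is new even for uniform $S$. The error depends neither on $n$ nor on the dimension of $Q$. Its exponent is cubic in $\delta$, whereas the classical and the blockwise bounds have a quadratic exponent.

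Second, we consider applying a randomly chosen channel from a fixed finite family to each subsystem. Theorem~\ref{thm:channels} in Section~\ref{sec:channels} shows that the optimal tradeoff between the min-entropy rates of input and output equals the tradeoff for the von Neumann entropy of one subsystem. For BB84 measurements we get the following.

\begin{corollary}\label{cor:bb84}
Let $\delta>0$ be a constant. Let $X$ be the outcome of measuring $n$ qubits $A$ in uniformly random BB84 bases $\Theta$. For every state $\rho_{AQ}$,
\[ H^\eps_{\min}(X\mid\Theta Q)\geq\frac{n+H_{\min}(A\mid Q)}2-\delta n\;,\qquad\text{where }\eps=2^{-\Omega(n)}\;.\]
\end{corollary}

Damg{\aa}rd, Fehr, Renner, Salvail and Schaffner proved the rate $1/2$ without quantum side information in \cite{DFRSS07}. Corollary~\ref{cor:bb84} cannot be obtained from a bound on the collision entropy, which is only $n\log\frac43\approx0.415n$ for the state $\ket0^{\otimes n}$. It implies that a receiver of $n$ random BB84 states who stores $m$ qubits is missing $(n-m)/2-o(n)$ bits, and this is tight.

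Section~\ref{sec:apps} gives applications to random access codes for arbitrary families of subsets and to locally computable extractors.

All of these results follow from one structural statement, Theorem~\ref{thm:profile}. Sampling is easy for the von Neumann entropy: the numbers $h_j=H(A_j\mid A_1\dots A_{j-1}Q)$ add up to $H(A\mid Q)$, and $H(A_S\mid Q)\geq\sum_{j\in S}h_j$ for all $S$. We show that the smooth min-entropy has such a profile too, if the $h_j$ are allowed to be classical random variables. Their distribution does not depend on $S$, so any sampler can be applied to them as a black box.

The difficulty is that the natural candidates for the $h_j$ are observables that do not commute. K\"onig and Renner split the state according to the entropies of all symbols and recombine the good components. This costs a constant number of bits for each of the $n$ symbols, and the whole cost is charged to the sample. We keep their plan and make two changes. We measure observables on the purifying side, chosen by means of an operator inequality of Lin, Kim and Hsieh \cite{LKH23}, in such a way that the sample pays nothing for the other positions. And we measure them \emph{weakly}, so that the total entropy drops by only a small fraction of a bit per symbol. The outcomes are then very noisy, but the noise averages out over the sample. Our analysis borrows the use of tilted states from the entropy accumulation theorem \cite{DFR20} and the martingale argument from \cite{DFRSS07}. The weights we attach to outcomes are similar in spirit to quantum estimation factors \cite{ZFK20}.

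\section{Preliminaries}

All systems have finite dimension, $\log$ has base $2$, and $[n]:=\{1,\dots,n\}$. For $A=A_1\dots A_n$ and $S\subseteq[n]$, the system $A_S$ consists of the $A_j$ with $j\in S$. We omit tensor products with the identity. A subscript on an operator or a vector denotes its marginal on that system, and $\mM^\dagger$ is the adjoint of a channel $\mM$.

We write $H(A\mid B)$ for the conditional von Neumann entropy and $D(\cdot\|\cdot)$ for the relative entropy. The \emph{min-entropy} $H_{\min}(A\mid Q)_\rho$ is the largest $\ell$ such that $\rho_{AQ}\leq2^{-\ell}I_A\otimes\sigma_Q$ for some state $\sigma_Q$. The \emph{smooth min-entropy} $H^\eps_{\min}$ is its maximum over subnormalized states within purified distance $\eps$ of $\rho$. Statements with $\eps\geq1$ are vacuous. We refer to \cite{Tom16} for the standard properties of these quantities.

It will be convenient to work with
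\[ P_L(B\mid Q)_\rho:=\max\big\{\tr(M\rho_{BQ})\;:\;0\leq M\leq I,\ \tr_BM\leq L\cdot I_Q\big\}\]
for $L>0$. If $B$ is classical, then $P_L$ bounds the probability that a list of at most $L$ candidates, obtained by measuring $Q$, contains $B$. Indeed, a POVM $\{E_{\mathcal L}\}$ indexed by such lists gives the feasible operator $M=\sum_x\ket x\bra x\otimes\sum_{\mathcal L\ni x}E_{\mathcal L}$. If the side information contains a classical register, $M$ can be taken block diagonal, so $P_L$ is the average of its values on the conditional states.

\begin{lemma}\label{lem:smooth}
If $P_L(B\mid Q)\leq\eps$, then $H_{\min}^{\sqrt{2\eps}}(B\mid Q)\geq\log L$.
\end{lemma}

\begin{proof}
We may assume $\eps<1/2$. By semidefinite programming duality there are $\sigma_Q,\Gamma_{BQ}\geq0$ with $\rho\leq I\otimes\sigma+\Gamma$ and $L\tr\sigma+\tr\Gamma\leq\eps$. A lemma of Datta and Renner \cite{DR09}, in the form given in \cite{TCR09}, states that in this situation some subnormalized state $\tilde\rho\leq I\otimes\sigma$ lies within purified distance $\sqrt{2\tr\Gamma}$ of $\rho$. Finally, $\tr\sigma\leq1/L$.
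\end{proof}

We use that $\ln x$ and $x^s$, for $s\in[0,1]$, are operator monotone, and that $\tau_{BR}\leq(\dim B)\,I_B\otimes\tau_R$ for $\tau\geq0$. The Araki--Lieb--Thirring inequality \cite{Ara90} states that $\tr[(K\varphi K)^\alpha]\leq\tr[K^{2\alpha}\varphi^\alpha]$ for $K,\varphi\geq0$ and $\alpha\geq1$.

\begin{lemma}[Azuma/Hoeffding]\label{lem:azuma}
Let $Y_1,\dots,Y_k$ be adapted to a filtration and take values in an interval of length $2\Lambda$, and let $\bar Y_i$ be the expectation of $Y_i$ given the past. For $\Delta>0$, each of the events $\sum_i(Y_i-\bar Y_i)\geq\Delta k$ and $\sum_i(Y_i-\bar Y_i)\leq-\Delta k$ has probability at most $\exp(-\Delta^2k/(2\Lambda^2))$.
\end{lemma}

\section{Entropy Witnesses from Weak Monotonicity}\label{sec:witness}

In this section entropies are measured in nats. For a pure state on $AER$ we construct a bounded observable on $AR$ that certifies the entropy of $A$, or of the output of a channel applied to $A$, given $E$. The starting point is the following operator form of weak monotonicity.

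\begin{lemma}[Lemma 1 in \cite{LKH23}]\label{lem:LKH}
For all $M_{BC}\geq0$ and $\tau_{BR}>0$ we have
\[ M_{BC}\otimes\tau_R^{-1}\leq M_C\otimes\tau_{BR}^{-1}\;.\]
\end{lemma}

In \cite{LKH23} the inverse inequality is stated, for positive definite states. The form above follows by scaling and continuity.

\begin{lemma}\label{lem:witness}
Let $\mM$ be a channel from $A$ to $B$, where $\dim B=d\geq2$, and let $\omega_{AER}$ be a pure state. Let $\xi\in(0,1]$, $b:=\ln(2d/\xi)$ and $0<s\leq1/(4b)$. There is a Hermitian operator $G$ on $AR$ with $\|G\|\leq2b$ and the following properties.
\begin{enumerate}[(i)]
\item For every system $C$ and every $M_{BC}\geq0$, we have $\mM^\dagger(M^s)\leq (M_C)^s\otimes(I-sG)$ on $ACR$.
\item $\tr(\omega G)\geq H(B\mid E)_{\mM(\omega)}-\xi-2sb^2$.
\item If $\mM$ is the identity, then $\tr(\omega'G)\leq H(A\mid C)_{\omega'}$ for every state $\omega'_{ACR}$.
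\end{enumerate}
\end{lemma}

We call $G$ a \emph{witness for $\mM$ at $\omega$}.

\begin{proof}
Let $V:A\to BF$ be a Stinespring isometry of $\mM$, let $R':=FR$ and $\tau_{BR'}:=V\omega_{AR}V^*$. Since the state on $BER'$ is pure, $h:=-H(B\mid R')_\tau$ equals $H(B\mid E)_{\mM(\omega)}$. We first find an operator $Z$ on $BR'$ such that, for all $M_{BC}\geq0$,
\begin{equation}\label{eq:Z}
e^{-sb}I\leq Z\leq e^{sb}I\;,\qquad M^s\leq (M_C)^s\otimes Z^{-1}\;,\qquad\tr(\tau Z)\geq1+s(h-\xi)\;.
\end{equation}
We do this for an arbitrary state $\tau_{BR'}$. The conditions are closed in $(\tau,Z)$ and confine $Z$ to a compact set, so we may assume $\tau>0$. Put
\[ \tilde\tau:=\frac{\tau+(\xi/d)\,I_B\otimes\tau_{R'}}{1+\xi}\;,\qquad Z:=\tau_{R'}^{-s/2}\,\tilde\tau^{s}\,\tau_{R'}^{-s/2}\;.\]
Then $\tilde\tau_{R'}=\tau_{R'}$ and $e^{-b}\tau_{R'}\leq\tilde\tau\leq e^b\tau_{R'}$. Taking $s$-th powers gives the first condition. Lemma~\ref{lem:LKH}, raised to the power $s$, gives $M^s\otimes\tau_{R'}^{-s}\leq (M_C)^s\otimes\tilde\tau^{-s}$, and conjugation by $\tau_{R'}^{s/2}$ gives the second condition.

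For the third, let $J:=\tau^{s/2}\tau_{R'}^{-s/2}$. From $\tilde\tau\geq e^{-\xi}\tau$ and the Cauchy--Schwarz inequality we get
\[ \tr(\tau Z)\geq e^{-s\xi}\tr(\tau J^*J)\geq e^{-s\xi}\,|\tr(\tau J)|^2\;.\]
Let $(p_i,e_i)$ and $(q_l,f_l)$ be the eigenvalues and eigenvectors of $\tau$ and of $I_B\otimes\tau_{R'}$. The numbers $p_i|\langle e_i|f_l\rangle|^2$ form a probability distribution under which $\ln(p_i/q_l)$ has mean $h$. By Jensen's inequality,
\[ \tr(\tau J)=\sum_{i,l}p_i|\langle e_i|f_l\rangle|^2\,(p_i/q_l)^{s/2}\geq e^{sh/2}\;.\]
Hence $\tr(\tau Z)\geq e^{s(h-\xi)}$, and (\ref{eq:Z}) is proved.

Now let $G:=V^*(I-Z^{-1})V/s$. Then $\|G\|\leq(e^{sb}-1)/s\leq2b$. Conjugating the second condition of (\ref{eq:Z}) by $V$ gives (i). Since $Z+Z^{-1}\leq2\cosh(sb)\leq2+2s^2b^2$, we have $I-Z^{-1}\geq Z-I-2s^2b^2$, and (ii) follows from the third condition.

For (iii), note that $I-sG>0$. Apply (i) to $M=\omega'_{AC}+tI$ with $t>0$, and take logarithms:
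\[ s\ln M\leq s\ln M_C+\ln(I-sG)\leq s\ln M_C-sG\;.\]
Taking the expectation in $\omega'$ and letting $t\to0$ gives (iii).
\end{proof}

We will also need to compare a moment of an operator with the same moment of its marginal. The next lemma is a simple relative of the chain rule in \cite{DFR20}.

\begin{lemma}\label{lem:tilt}
Let $\varphi_{AR}\geq0$ be nonzero, let $s>0$ and $\hat\omega:=\varphi^{1+s}/\tr[\varphi^{1+s}]$. Then
\[ \tr[\varphi^{1+s}]\leq e^{-sH(A\mid R)_{\hat\omega}}\tr[(\varphi_R)^{1+s}]\;.\]
\end{lemma}

\begin{proof}
For $\chi\geq0$ and any state $\omega$ supported within the support of $\chi$,
\[ \ln\tr[\chi^{1+s}]=-(1+s)D(\omega\|\chi)-sH(\omega)+D\big(\omega\,\big\|\,\chi^{1+s}/\tr[\chi^{1+s}]\big)\;.\]
The last term vanishes for $(\omega,\chi)=(\hat\omega,\varphi)$ and is nonnegative for $(\omega,\chi)=(\hat\omega_R,\varphi_R)$. Subtract the two identities and use $D(\hat\omega_R\|\varphi_R)\leq D(\hat\omega\|\varphi)$.
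\end{proof}

\section{An Entropy Profile from Weak Measurements}\label{sec:profile}

Fix $d\geq2$, $r\geq1$ and $\delta\in(0,1]$, and let
\[ \eta(k):=\exp\Big(-\frac{\delta^3k}{16(r+1)^2\log^2(8/\delta)}\Big)\;.\]
Let $\mM_1,\dots,\mM_r$ be channels whose input and output have dimension $d$. When one of them acts on $A_j$, we call its output $B_j$.

\begin{theorem}\label{thm:profile}
Let $\rho_{AQ}$ be a state, where $A=A_1\dots A_n$ and $\dim A_j=d$, and let $E_j:=A_1\dots A_{j-1}Q$. There is a random tuple $(\omega_1,\dots,\omega_n)$ with finitely many values, where $\omega_j$ is a state on $A_jE_j$, such that the random variables
\[ h_j:=H(A_j\mid E_j)_{\omega_j}\;,\qquad h_{j,a}:=H(B_j\mid E_j)_{\mM_a(\omega_j)}\]
have the following properties.
\begin{enumerate}[(a)]
\item $\displaystyle\Pr\Big[\sum_{j=1}^nh_j<H_{\min}(A\mid Q)_\rho-7\delta n\log d\Big]\leq3\eta(n)$.
\item Let $S\subseteq[n]$ be any fixed set, $k:=|S|$, and let $a_j\in[r]$ for $j\in S$. Let $B_S$ be obtained from $\rho$ by applying $\mM_{a_j}$ to $A_j$ for each $j\in S$. Then for every $L>0$,
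\[ P_L(B_S\mid Q)\leq\Pr\Big[\sum_{j\in S}h_{j,a_j}<\log L+5\delta k\log d\Big]+4\eta(k)\;.\]
\end{enumerate}
\end{theorem}

The proof has three steps. We define a sequence of measurements, show that they destroy little entropy, and then show that their outcomes certify entropy in the original, unmeasured state.

\begin{proof}
The events in (a) and (b) do not depend on the unit of entropy, so we continue to work in nats. Set
\[ \Delta:=\delta\ln d\;,\quad\xi:=\frac\delta2\;,\quad b:=\ln\frac{2d}\xi\;,\quad\Lambda:=\frac{2(r+1)b}{\sqrt\xi}\;,\quad s:=\frac\Delta{\Lambda^2}\;,\quad\alpha:=1+s\;.\]
We have $\xi\leq\Delta\leq b$ and $1\leq b\leq\Lambda/4$, and $b/\ln d\leq\log(8/\delta)$. Therefore
\begin{equation}\label{eq:par}
s\Lambda\leq\tfrac14\;,\qquad sb\leq\tfrac1{16}\;,\qquad sb^2\leq\tfrac{\Delta}{16}\;,\qquad e^{-s\Delta k/2}=e^{-\Delta^2k/(2\Lambda^2)}\leq\eta(k)\;.
\end{equation}
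Since $\ln(1+x)\geq x-x^2$ for $|x|\leq\frac12$, we also have
\begin{equation}\label{eq:lin}
1+sy\geq e^{sy-s\Delta}\qquad\text{for }y=\pm\Lambda\;.
\end{equation}

\medskip\noindent\emph{The measurements.}
Let $\ell:=H_{\min}(A\mid Q)_\rho$, and let $\sigma_Q$ be a state with $\rho\leq e^{-\ell}I\otimes\sigma$. Negative powers of $\sigma$ are taken on its support, which contains that of $\rho_Q$. Let $\psi$ be a unit vector on $AQR$ that purifies $\rho$, and let $R_j:=A_{j+1}\dots A_nR$. Thus the whole system is $E_jA_jR_j$, and $R_{j-1}=A_jR_j$.

We start from $\psi_n:=\psi$ and perform one measurement on $A_jR_j$ for each $j=n,n-1,\dots,1$. Let $\psi_j$ be the unnormalized vector before step $j$. It depends on the earlier outcomes, and so does everything that we define from it. Let $\omega_j$ be the pure state obtained by normalizing $\psi_j$. Its marginal on $A_jE_j$ is the state in the theorem. Further, let
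\[ \chi_j:=\sigma^{-s/(2\alpha)}\psi_j\;,\qquad\varphi_j:=(\chi_j)_{A_jR_j}\;,\qquad\hat\omega_j:=\varphi_j^\alpha/\tr[\varphi_j^\alpha]\;.\]
Using Lemma~\ref{lem:witness}, we choose operators $G_{j,0},\dots,G_{j,r}$ on $A_jR_j$. For $a\in[r]$, $G_{j,a}$ is a witness for $\mM_a$ at $\omega_j$. The operator $G_{j,0}$ is a witness for the identity channel at a purification of $\hat\omega_j$.

The outcome of step $j$ is a vector $w=(w_0,\dots,w_r)\in\{\pm1\}^{r+1}$. With $u:=2^{-(r+1)}$, its Kraus operator is
\[ K_{j,w}:=\sqrt{u\,(I+g_{j,w})}\;,\qquad\text{where}\quad g_{j,w}:=\frac1\Lambda\sum_{a=0}^rw_aG_{j,a}\;.\]
As $\|g_{j,w}\|\leq\sqrt\xi<1$, these operators are positive definite, and
\begin{equation}\label{eq:povm}
\sum_wK_{j,w}^2=I\;,\qquad\sum_w\Lambda w_aK_{j,w}^2=G_{j,a}\;.
\end{equation}
We call the outcome $W_j$, and set $\psi_{j-1}:=K_{j,W_j}\psi_j$ and $Y_{j,a}:=\Lambda\,(W_j)_a$. The full sequence $W$ of outcomes has probability $p(W)=\|\psi_0\|^2$. By (\ref{eq:povm}), the expectation of $Y_{j,a}$ given the earlier outcomes is $\bar Y_{j,a}=\tr(\omega_jG_{j,a})$. Parts (iii) and (ii) of Lemma~\ref{lem:witness} therefore give
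\begin{equation}\label{eq:means}
\bar Y_{j,0}\leq h_j\;,\qquad\bar Y_{j,a}\geq h_{j,a}-2\Delta\quad\text{for }a\in[r]\;.
\end{equation}

\medskip\noindent\emph{Proof of (a).}
For $j=n,\dots,0$, consider the potential
\[ \Phi_j:=\tr\big[\big((\chi_j)_{R_j}\big)^\alpha\big]=\tr\big[\big((\chi_j)_{A_1\dots A_jQ}\big)^\alpha\big]\;.\]
The operator $\Omega:=(\chi_n)_{AQ}$ satisfies $\Omega\leq e^{-\ell}\sigma^{1/\alpha}$, and hence $\Omega^s\leq e^{-s\ell}\sigma^{s/\alpha}$. So at the start,
\begin{equation}\label{eq:start}
\Phi_n=\tr[\Omega\,\Omega^s]\leq e^{-s\ell}\tr[\Omega\,\sigma^{s/\alpha}]=e^{-s\ell}\;.
\end{equation}
At the end, H\"older's inequality with exponents $\alpha$ and $\alpha/s$ gives
\begin{equation}\label{eq:end}
p(W)=\tr\big[(\chi_0)_Q\,\sigma^{s/\alpha}\big]\leq\Phi_0^{1/\alpha}\;.
\end{equation}

Next we consider step $j$, with the earlier outcomes fixed. For $x\geq-1$ we have $(1+x)^\alpha\leq(1+x)(1+sx)=1+\alpha x+sx^2$. The weights $1-s\Lambda w_0$ are positive, so
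\begin{align*}
\sum_wu^{-s}(1-s\Lambda w_0)K_{j,w}^{2\alpha}
&\leq\sum_wu\,(1-s\Lambda w_0)\big((1+s\xi)I+\alpha g_{j,w}\big)\\
&=(1+s\xi)I-\alpha sG_{j,0}\\
&\leq(1+s\xi+2s^2b)I-sG_{j,0}\;.
\end{align*}
If the outcome is $w$, the new potential is $\Phi_{j-1}(w)=\tr[(K_{j,w}\varphi_jK_{j,w})^\alpha]$, which is at most $\tr[K_{j,w}^{2\alpha}\varphi_j^\alpha]$ by the Araki--Lieb--Thirring inequality. Lemma~\ref{lem:witness}(ii) gives $\tr(\hat\omega_jG_{j,0})\geq-H(A_j\mid R_j)_{\hat\omega_j}-\xi-2sb^2$. Together with Lemma~\ref{lem:tilt} and (\ref{eq:par}), we obtain
\begin{align*}
\sum_wu^{-s}(1-s\Lambda w_0)\,\Phi_{j-1}(w)
&\leq\tr[\varphi_j^\alpha]\,\exp\big(sH(A_j\mid R_j)_{\hat\omega_j}+s(2\xi+4sb^2)\big)\\
&\leq e^{3s\Delta}\,\Phi_j\;.
\end{align*}
We apply this for $j=1,\dots,n$ and use (\ref{eq:start}) and (\ref{eq:end}). The result is
\[ \Ex\Big[\Big(\frac{p(W)}{u^n}\Big)^s\prod_{j=1}^n(1-sY_{j,0})\Big]\leq e^{-s(\ell-3\Delta n)}\;.\]

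By Markov's inequality, the quantity inside the expectation is at most $e^{-s(\ell-4\Delta n)}$, except with probability $e^{-s\Delta n}$. There are $u^{-n}$ sequences of outcomes, so $p(W)\geq u^ne^{-\Delta n}$ except with probability $e^{-\Delta n}$. When both bounds hold, $\prod_j(1-sY_{j,0})\leq e^{-s(\ell-5\Delta n)}$, and (\ref{eq:lin}) implies
\[ \sum_jY_{j,0}\geq\ell-6\Delta n\;.\]
By Lemma~\ref{lem:azuma} and (\ref{eq:means}), we have $\sum_jh_j\geq\sum_jY_{j,0}-\Delta n$ except with probability $e^{-s\Delta n/2}$. Each of the three exceptional probabilities is at most $\eta(n)$, which proves (a).

\medskip\noindent\emph{Proof of (b).}
Let $M$ be an operator on $B_SQ$ with $0\leq M\leq I$ and $\tr_{B_S}M\leq L\cdot I$. Let $M_j$ be obtained from $M$ by tracing out all $B_i$ with $i\in S$ and $i>j$, and let
\[ N_j:=\Big(\bigotimes_{i\in S,\;i\leq j}\mM_{a_i}^\dagger\Big)\big(M_j^s\big)\;.\]
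This operator acts on $A_1\dots A_jQ$. We have $N_0\leq L^sI$ and $0\leq N_n\leq I$. Since $M\leq M^s$, the probability that $M$ accepts is at most $\|N_n^{1/2}\psi\|^2$.

If $j\notin S$, then $N_j=N_{j-1}$. If $j\in S$, we apply Lemma~\ref{lem:witness}(i) to $M_j$, and then apply the completely positive maps $\mM_{a_i}^\dagger$ with $i\in S$, $i<j$, to both sides. For every value of the earlier outcomes, this gives
\begin{equation}\label{eq:step}
N_j\leq N_{j-1}\otimes(I-sG_{j,a_j})\;,
\end{equation}
where the first factor acts on $E_j$ and the second on $A_jR_j$.

Fix the earlier outcomes, and let $U_j:=\sum_wK_{j,w}\otimes\ket w$ be the isometry that performs step $j$ and records the outcome. Let $F_j$ be the diagonal operator on the new register with entries $(1+s\Lambda w_{a_j})^{-1}$ if $j\in S$, and let $F_j:=I$ otherwise. We claim that
\begin{equation}\label{eq:push}
U_jN_jU_j^*\leq N_{j-1}\otimes F_j\;.
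\end{equation}
For $j\notin S$ this holds because $U_j$ does not act on $E_j$ and $U_jU_j^*\leq I$. For $j\in S$, write $G:=G_{j,a_j}$. By (\ref{eq:povm}), $U_j^*F_j^{-1}U_j=I+sG$. So the operator $J:=F_j^{-1/2}U_j(I-sG)^{1/2}$ satisfies
\[ J^*J=I-s^2G^2\leq I\;.\]
Hence also $JJ^*\leq I$, which says that $U_j(I-sG)U_j^*\leq F_j$. With (\ref{eq:step}) this proves (\ref{eq:push}).

Let $U$ be the isometry that performs all $n$ steps, each controlled on the registers written before it. A step commutes with diagonal operators on those registers, so we can iterate (\ref{eq:push}) for $j=n,\dots,1$ and get
\begin{equation}\label{eq:global}
UN_nU^*\leq L^s\,F_1\otimes\dots\otimes F_n\;.
\end{equation}

Call a sequence of outcomes \emph{good} if $\sum_{j\in S}Y_{j,a_j}\geq\ln L+2\Delta k$. Let $\Pi$ be the projector onto the good sequences, and let $\beta:=\|(I-\Pi)U\psi\|^2$ be the probability that $W$ is not good. By (\ref{eq:lin}), on the range of $\Pi$ the right-hand side of (\ref{eq:global}) is at most $e^{-s\Delta k}\leq\eta(k)^2$. Writing $\psi=U^*\Pi U\psi+U^*(I-\Pi)U\psi$, we get
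\[ \|N_n^{1/2}\psi\|\leq\|N_n^{1/2}U^*\Pi U\psi\|+\|(I-\Pi)U\psi\|\leq\eta(k)+\sqrt\beta\;.\]
Hence $P_L(B_S\mid Q)\leq\beta+3\eta(k)$. Finally, Lemma~\ref{lem:azuma} and (\ref{eq:means}) show that $\sum_{j\in S}Y_{j,a_j}\geq\sum_{j\in S}h_{j,a_j}-3\Delta k$ except with probability $\eta(k)$. Therefore
\[ \beta\leq\Pr\Big[\sum_{j\in S}h_{j,a_j}<\ln L+5\Delta k\Big]+\eta(k)\;,\]
which proves (b).
\end{proof}

\section{A Sampling Theorem for Arbitrary Samplers}\label{sec:sampling}

Let $S\subseteq[n]$ be a random subset of size $k$ with any distribution. For $\mu,\nu\in[0,1]$, define
\[ \gamma_S(\mu,\nu):=\max_{T\subseteq[n],\;|T|\geq\mu n}\Pr\big[\,|S\cap T|<\nu k\,\big]\;.\]
One should think of $T$ as the set of positions that the adversary has not stored.

\begin{theorem}\label{thm:sampling}
Let $d\geq2$ and $\delta\in(0,1]$, and let $S$ be independent of the states below.
\begin{enumerate}[(i)]
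\item If $\rho_{XQ}$ is a cq-state with $X\in[d]^n$ and $H_{\min}(X\mid Q)\geq(\mu+\delta)n\log d$, then
\[ P_L(X_S\mid SQ)\leq\gamma_S(\mu,\nu)+\kappa(\delta,k)\qquad\text{for }L=d^{(\nu-\delta)k}\;.\]
\item If $A$ consists of $n$ systems of dimension $d$ and $H_{\min}(A\mid Q)\geq(2\mu-1+\delta)n\log d$, then
\[ P_L(A_S\mid SQ)\leq\gamma_S(\mu,\nu)+\kappa(\delta,k)\qquad\text{for }L=d^{(2\nu-1-\delta)k}\;.\]
\end{enumerate}
Conversely, if $\delta$ is replaced by $0$ in the hypothesis and in $L$, then in both cases there is a state with $P_L\geq\gamma_S(\mu,\nu)$.
\end{theorem}

\begin{proof}
We apply Theorem~\ref{thm:profile} with $r=1$ and with $\delta':=\delta/9$ in place of $\delta$, and draw the profile independently of $S$.

In case (i), let $\mM_1$ be the measurement in the standard basis, which leaves $\rho$ unchanged, and let $q_j:=h_{j,1}/\log d$. The output of $\mM_1$ is classical, so $q_j\in[0,1]$. The channel is unital, so $h_{j,1}\geq h_j$. In case (ii), let $\mM_1$ be the identity and $q_j:=\frac12(1+h_j/\log d)\in[0,1]$. In both cases, part (a) shows that $\sum_jq_j\geq(\mu+\delta')n$ except with probability $3\eta(n)$.

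Given the profile, let $T$ contain each $j$ independently with probability $q_j$. By Lemma~\ref{lem:azuma}, each of the inequalities
\[ |T|\geq\sum_{j=1}^nq_j-\delta'n\qquad\text{and}\qquad\sum_{j\in S}q_j\geq|S\cap T|-\delta'k\]
fails with probability at most $e^{-2\delta'^2k}\leq\eta(k)$. Since $T$ is independent of $S$, the probability that $|T|\geq\mu n$ and $|S\cap T|<\nu k$ is at most $\gamma_S(\mu,\nu)$. Hence
\[ \Pr\Big[\sum_{j\in S}q_j<(\nu-\delta')k\Big]\leq\gamma_S(\mu,\nu)+5\eta(k)\;.\]
Outside this event we have $\sum_{j\in S}h_{j,1}\geq\log L+5\delta'k\log d$, in both cases. Averaging part (b) over $S$ gives the bound $\gamma_S(\mu,\nu)+9\eta(k)$. We have $9\eta(k)\leq\kappa(\delta,k)$ for $c=10^{-7}$, a constant that we have not tried to optimize.

For the converse, let $T$ attain the maximum in $\gamma_S(\mu,\nu)$. In case (i), let $X$ be uniform and let $Q$ hold the symbols outside $T$. The min-entropy is $|T|\log d$, and the adversary can list $d^{|S\cap T|}$ candidates that include $X_S$. In case (ii), let $A_T$ be fully mixed and let the other $A_j$ be maximally entangled with $Q$. The min-entropy is $(2|T|-n)\log d$. The projector $M$ onto the entangled pairs in $S\setminus T$ always accepts, and $\tr_{A_S}M=d^{2|S\cap T|-k}I$. In both cases the test is feasible whenever $|S\cap T|<\nu k$.
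\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
We may assume $\theta\leq\mu$, since otherwise the bounds are trivial. Taking for $f$ the indicator function of $T$ shows that $\gamma_S(\mu,\mu-\theta)\leq\gamma$. Now apply Theorem~\ref{thm:sampling} with $d=2$, and then Lemma~\ref{lem:smooth}.
\end{proof}

\section{Uncertainty Relations from Single-Letter Bounds}\label{sec:channels}

Let $\mM_1,\dots,\mM_r$, $\delta$ and $\eta$ be as in Section~\ref{sec:profile}. For $x\leq\log d$, define
\[ g(x):=\inf\Big\{\frac1r\sum_{a=1}^rH(B_1\mid E)_{\mM_a(\omega)}\;:\;H(A_1\mid E)_\omega\geq x\Big\}\;,\]
where $\omega$ ranges over states on one system $A_1$ of dimension $d$ and an arbitrary system $E$. This function is bounded and non-decreasing. It is convex, because mixing two states with a classical flag in $E$ averages all conditional entropies. In particular it is continuous for $x<\log d$.

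Let $\Theta\in[r]^n$ be independent of $\rho_{AQ}$, and let $B=B_1\dots B_n$ be obtained by applying $\mM_{\Theta_j}$ to each $A_j$. We do not need $\Theta$ to be uniform. We only assume that
\begin{equation}\label{eq:theta}
\Pr\Big[\sum_jf(j,\Theta_j)<\frac1r\sum_{j,a}f(j,a)-\delta n\Big]\leq\gamma\qquad\text{for all }f:[n]\times[r]\to[-1,1]\;.
\end{equation}
By Lemma~\ref{lem:azuma}, a uniform $\Theta$ satisfies this with $\gamma=e^{-\delta^2n/2}$.

\begin{theorem}\label{thm:channels}
If (\ref{eq:theta}) holds and $\eps=\sqrt{2\gamma+14\eta(n)}$, then every state $\rho_{AQ}$ satisfies
\[ \frac1nH^\eps_{\min}(B\mid\Theta Q)\geq g\Big(\frac1nH_{\min}(A\mid Q)-7\delta\log d\Big)-6\delta\log d\;.\]
The function $g$ is optimal: for uniform $\Theta$, every $x<\log d$ and every fixed $\eps\in(0,1)$,
\[ \lim_{n\to\infty}\ \inf_{\rho:\;H_{\min}(A\mid Q)\geq xn}\ \frac1nH^\eps_{\min}(B\mid\Theta Q)=g(x)\;.\]
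\end{theorem}

\begin{proof}
Draw the profile of Theorem~\ref{thm:profile} independently of $\Theta$. By the definition of $g$ and by convexity,
\[ \frac1r\sum_{j,a}h_{j,a}\geq\sum_jg(h_j)\geq n\,g\Big(\frac1n\sum_jh_j\Big)\;.\]
We use part (a), and (\ref{eq:theta}) with $f(j,a)=h_{j,a}/\log d$. Except with probability $\gamma+3\eta(n)$, they give
\[ \sum_jh_{j,\Theta_j}\geq n\,g\Big(\frac1nH_{\min}(A\mid Q)-7\delta\log d\Big)-\delta n\log d\;.\]
The first claim follows from part (b) with $S=[n]$, averaged over $\Theta$, and Lemma~\ref{lem:smooth}.

Letting $n\to\infty$ and then $\delta\to0$ gives the lower bound in the second claim. For the upper bound we use the asymptotic equipartition property \cite{TCR09,Tom16}: for every smoothing parameter in $(0,1)$, the smooth min-entropy of $n$ copies of a state is $n$ times its conditional von Neumann entropy, up to $o(n)$. Let $x<x'<\log d$, and let $\omega$ be feasible for $g(x')$ with value $y$. For large $n$, the state $\omega^{\otimes n}$ is within purified distance $o(1)$ of a normalized state $\rho$ with min-entropy at least $xn$. The output of $\rho$, including $\Theta$, is then within $o(1)$ of $n$ copies of a state with conditional entropy $y$. So its $\eps$-smooth min-entropy is at most $yn+o(n)$. Now let $y\to g(x')$ and $x'\to x$.
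\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bb84}]
Let $\mM_1$ and $\mM_2$ measure a qubit in the standard and in the Hadamard basis. Berta, Christandl, Colbeck, Renes and Renner showed in \cite{BCCRR10} that the two output entropies given $E$ add up to at least $1+H(A_1\mid E)$. Hence $g(x)\geq(1+x)/2$. We may assume $\delta\leq1$. Apply Theorem~\ref{thm:channels} with $\delta/10$ in place of $\delta$.
\end{proof}

To see that Corollary~\ref{cor:bb84} is tight, let $m$ of the qubits be maximally entangled with $Q$ and let the others be fully mixed. Then $H_{\min}(A\mid Q)=n-2m$, and the adversary is missing exactly $n-m$ bits of $X$.

In the bounded-quantum-storage model \cite{DFRSS07,KWW12}, a sender encodes a uniform string $X$ in uniform BB84 bases $\Theta$, and reveals $\Theta$ after the receiver has reduced his memory to $m$ qubits $Q'$ and a classical value $Z$. Equivalently, the sender transmits halves of EPR pairs and measures her halves $A$ at the end. Since $\rho_{AQ'Z}\leq I_{AQ'}\otimes\rho_Z$, we have $H_{\min}(A\mid Q'Z)\geq-m$. So for every constant $\delta>0$,
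\[ H^\eps_{\min}(X\mid\Theta Q'Z)\geq\frac{n-m}2-\delta n\;,\qquad\eps=2^{-\Omega(n)}\;.\]
A receiver who stores $m$ qubits and measures the rest in the standard basis achieves this rate.

\section{Random Access Codes and Local Extractors}\label{sec:apps}

A $k$-out-of-$n$ random access code has to decode a uniformly chosen subset. Theorem~\ref{thm:sampling} gives lower bounds even if the code is tailored to a known, small family of subsets.

\begin{corollary}\label{cor:rac}
Let $S\subseteq[n]$ be a random subset of size $k$ with any distribution, independent of the encoded data and given to the decoder. Let $\mu,\nu\in[0,1]$ and $0<\delta\leq\nu$.
\begin{enumerate}[(i)]
\item If a uniform $X\in\{0,1\}^n$ is encoded into $m\leq(1-\mu-\delta)n$ qubits, then a list of at most $2^{(\nu-\delta)k}$ strings output by the decoder contains $X_S$ with probability at most $\gamma_S(\mu,\nu)+\kappa(\delta,k)$.
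\item If $n$ qubits are encoded into $m\leq(1-2\mu-\delta)n$ qubits, then the average entanglement fidelity with which the qubits in $S$ can be recovered is at most $\gamma_S(\mu,\nu)+\kappa(\delta,k)$.
\end{enumerate}
\end{corollary}

\begin{proof}
In (i) we have $H_{\min}(X\mid Q)\geq n-m$, and Theorem~\ref{thm:sampling}(i) applies. In (ii), let $A$ be maximally entangled with the input, so that $H_{\min}(A\mid Q)\geq-m$. For a decoder $\mathcal D$, the entanglement fidelity is the expectation of $M=\mathcal D^\dagger(\Psi)$, where $\Psi$ is the projector onto $k$ EPR pairs. Since $0\leq M\leq I$ and $\tr_{A_S}M=2^{-k}I\leq2^{(2\nu-1-\delta)k}I$, Theorem~\ref{thm:sampling}(ii) applies.
\end{proof}

\begin{lemma}[Lemma 8.4 in \cite{Vad04}]\label{lem:sampler}
For constants $0<\theta<\mu<1$ there is a constant $C$ such that for all $\gamma\in(0,\frac12]$ and $C\log(1/\gamma)\leq k\leq n$ there is an explicit $(\mu,\theta,\gamma)$-averaging sampler of size $k$ that uses $\log(n/k)+O(\log(1/\gamma))$ random bits.
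\end{lemma}

Hence, for every fixed storage rate below $1$ and all large $k$, the bound $2^{-\Omega(k)}$ of \cite{Wul10} already holds for an explicit distribution on only $2^{O(k)}n/k$ subsets.

We turn to the sample-then-extract method. An \emph{$(\ell,\eps)$-strong extractor against quantum adversaries} maps $X$ and a uniform seed to an output that is within trace distance $\eps$ of being uniform and independent of the seed and of $Q$, whenever $H_{\min}(X\mid Q)\geq\ell$. We use the following recent construction.

\begin{lemma}[Theorem 1.8 and Corollary 5.4 in \cite{CW26}]\label{lem:CW}
For constants $\mu,\theta\in(0,1)$ there is a constant $c'>0$ such that for all large $k$ and all $\eps\in(0,\frac12]$ with $\log(k/\eps)\leq c'k$ there is an explicit $(\mu k,\eps)$-strong extractor against quantum adversaries on $k$ bits, with seed length $O(\log(k/\eps))$ and $\lfloor(1-\theta)\mu k\rfloor$ output bits.
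\end{lemma}

\begin{corollary}\label{cor:local}
For constants $\mu,\delta\in(0,1)$ there is a constant $C$ such that the following holds. Let $\eps\in(0,\frac12]$ and
\[ k:=\big\lceil(1+\delta)m/\mu+C\log(1/\eps)\big\rceil\leq n\;.\]
Then there is an explicit $(\mu n,\eps)$-strong extractor against quantum adversaries from $n$ to $m$ bits that reads only $k$ bits of its input and has seed length $\log(n/k)+O(\log(k/\eps))$.
\end{corollary}

\begin{proof}
Choose a constant $\theta\in(0,\mu/4)$ with $(1-\theta)(\mu-4\theta)\geq\mu/(1+\delta)$. Let $S$ be the $(\mu-\theta,\theta,\eps^2/64)$-averaging sampler of Lemma~\ref{lem:sampler}. For large $C$ we have $\kappa(\theta,k)\leq\eps^2/64$, so Corollary~\ref{cor:main} gives $H^{\eps/4}_{\min}(X_S\mid SQ)\geq(\mu-3\theta)k$. The same bound holds given the seed of the sampler, since this does not change $P_L$. After measuring $X_S$ in the smoothed state and normalizing, we get a cq-state within trace distance $\eps/4$ that has min-entropy at least $(\mu-3\theta)k-1\geq(\mu-4\theta)k$. We apply Lemma~\ref{lem:CW} to $X_S$ with error $\eps/2$ and keep $m$ output bits. The total error is at most $\eps/2+2\cdot\eps/4$.
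\end{proof}

For a constant entropy rate, these are the parameters that Vadhan obtained for key expansion in the classical bounded storage model. A single sampling step suffices, whereas the recursive method of \cite{KR11} spends a fresh seed on every level.

\section{Open Problems}

Our error bounds are useful only when the loss $\delta$ in the rate is larger than about $k^{-1/3}$, while classically a loss of about $k^{-1/2}$ is enough. The extra factor of $\delta$ in the exponent is the price of measuring weakly. We do not know whether some sampler really forces this price. Since the loss is additive, the bounds also say nothing about strings whose entropy rate is below $k^{-1/3}$, and a version of Theorem~\ref{thm:sampling}(i) with a multiplicative loss would be of interest.

\end{document}
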